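# The Limits of Pricing in Battery Charging Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Household batteries can shift surplus renewable energy to the hours in which it is needed, but their owners follow prices. In the battery charging game of Krogmann, Lenzner, Skopalik and Sträubig (SAGT 2025), an operator posts a price for each of $T$ time steps, and selfish agents trade in a directed grid with time-dependent capacities. These authors show that ascending prices can lose a factor of $\lfloor T/2\rfloor$ in welfare even in the best pure Nash equilibrium. They ask for better pricing schemes and for a way to compute the best prices.

We prove lower bounds for both questions. They cover all *tie-free* price profiles, that is, those in which consecutive prices differ. For every $T\ge 10$, the price of stability is unbounded, even if the prices are tailored to the instance. If $T$ is part of the input, then the best achievable equilibrium welfare is $\exists\mathbb R$-hard to approximate within a factor of $2^{|G|^{1-\varepsilon}}$, where $|G|$ is the input length. The reason is a universality theorem: the good price profiles of an instance can project onto any semialgebraic subset of the open unit cube defined over $\mathbb Q$. In particular, there are instances with integer data in which irrational prices support an almost optimal equilibrium, while all rational tie-free prices lose an arbitrarily large factor.

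## 1 Introduction

A grid operator usually cannot tell households when to charge their batteries. It can, however, announce prices. This raises two basic questions: how much surplus energy can well-chosen prices save, and how hard is it to find such prices?

The battery charging game [9] is a clean setting for these questions. Its agents maximize their trading profit. They are penalized unless each of their transactions is needed for a maximum flow in the time-expanded grid, and the value of this flow is the social welfare. A constant price makes an optimum an equilibrium, but only because nobody can earn anything. The interesting prices are those that give the agents a reason to act.

For fixed prices, every ingredient of the game is piecewise linear, so one might expect price setting to be a benign combinatorial problem. We show that it is not. The penalty rule lets one agent push others out of the grid, and preventing this imposes polynomial conditions on the prices. These conditions can be arbitrarily complicated, and almost all of the welfare can depend on meeting them exactly.

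### 1.1 Related Work

The closest work is that of Krogmann et al. [9]. For $T>2$, they prove that the price of stability is $1$ for uniform prices, at least $\lfloor T/2\rfloor$ for ascending prices, and infinite for prices whose signs are dictated by the net supply. Their upper bound of $T$ is stated for $(T-1)$-strong equilibria, which we do not study. We know of no published improvement of the bound $\lfloor T/2\rfloor$ and of no hardness result for pricing in this game.

We use none of their theorems, but we borrow three of their ideas:

- Two short trades can displace a rival's long trade [9, Theorem 5].
- Under ascending prices, holding energy beats selling it and buying again [9, Theorem 6].
- A path of idle agents cannot be started by one of its members [9, Theorem 8].

Other recent work on strategic storage [2, 8] studies prices that respond to the batteries' actions, so that the welfare loss comes from market power. Stackelberg pricing for revenue is known to be NP-hard with a shortest-path follower [10] and $\Sigma_2^p$-hard for many NP-complete follower problems [6]. In our hardness result, each follower chooses at most five numbers.

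Universality theorems go back to Mnëv [11], and Shor [14] gave a computational treatment. We follow their pattern of fixing a scale and then encoding addition and multiplication, with variables of bounded range as in [1]. See [12] for a survey. For *mixed* equilibria, universality [4] and $\exists\mathbb R$-completeness [5, 13] are well known. There, the nonlinearity comes from multiplying probabilities, whereas all equilibria in this paper are pure.

### 1.2 Our Contribution

First, we raise the lower bound on the price of stability from $\lfloor T/2\rfloor$ to infinity for every $T\ge10$ (Theorem 1). This holds for ascending prices and for all other tie-free prices. It is not caused by a lack of equilibria, since every ascending profile admits one in our instances. Some restriction on ties is necessary, as uniform prices show.

Our main result is the universality of the set of good tie-free prices (Theorem 2). It implies that good prices may require any given algebraic number, or exponentially many bits (Corollary 2).

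Finally, we address the question from [9] of computing the best prices. For ascending and for tie-free prices, even an almost exponential approximation is $\exists\mathbb R$-hard (Theorem 3). This holds when every agent is connected to the grid in at most five time steps. For such instances we also prove membership in $\exists\mathbb R$, so the classification is exact (Theorem 4).

All constructions use directed lines whose capacities vary over time, as the model of [9] allows.

## 2 Model and Preliminaries

**Energy Network Graph.** An instance $G$ has one copy of a directed grid for each time step $t\in[T]$. Each copy has its own edge capacities, supplies and demands. A source feeds the supplies and a sink drains the demands, through edges whose capacities are the respective amounts.

Each agent $i$ is located at a grid vertex and has a battery node in every step. Her consecutive battery nodes are joined by capacitated edges directed forward in time. In each step, a *charging edge* leads from her vertex to her battery node, and a *discharging edge* leads back. These are her *transaction edges*.

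**Strategies and Admissibility.** A strategy of agent $i$ is a vector $s_i\in\mathbb R^T$ whose partial sums up to each step $t<T$ lie between $0$ and her battery capacity. A profile $\mathbf s$ defines a network $G_{\mathbf s}$, in which her charging and discharging edges in step $t$ have capacities $\max\{s_{i,t},0\}$ and $\max\{-s_{i,t},0\}$. Her strategy is *admissible* if every maximum flow in $G_{\mathbf s}$ saturates all her transaction edges.

**Prices and Equilibria.** Under a price profile $\mathbf p\in\mathbb R^T$, her utility is $-\sum_t s_{i,t}p_t$ if her strategy is admissible, and $-\infty$ otherwise. An *equilibrium* is a pure Nash equilibrium. A deviating agent need not keep the other agents' strategies admissible.

Staying idle yields utility $0$, so all strategies in an equilibrium are admissible. An admissible strategy is *balanced*, meaning that $\sum_t s_{i,t}=0$. Hence shifting all prices, or scaling them by a positive factor, does not change the equilibria.

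A price profile is *ascending* if $p_t<p_{t+1}$ for all $t$, and *tie-free* if $p_t\ne p_{t+1}$ for all $t$.

**Social Welfare.** The welfare $W(\mathbf s)$ is the maximum flow value in $G_{\mathbf s}$, and $\mathrm{OPT}$ is the largest welfare of any profile. For a class $P$ of price profiles, the price of stability $\mathrm{PoS}_P$ is the supremum over all instances of $\inf \mathrm{OPT}/W(\mathbf s)$. Here the infimum ranges over all $\mathbf p\in P$ and all equilibria $\mathbf s$ under $\mathbf p$.

**Complexity.** A set is *semialgebraic over $\mathbb Q$* if it is defined by a Boolean combination of polynomial inequalities with rational coefficients. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding whether such a set is nonempty. It contains NP. Deciding whether an integer polynomial of degree at most four has a real zero is $\exists\mathbb R$-complete [3, 13].

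## 3 Preliminary Observations

In our instances, every agent, supply and demand has its own grid vertex. Each supply or demand exists in a single step. An agent has *access* to a supply if an edge from it to her vertex is open in that step. She has access to a demand if an edge from her vertex to it is open in that step.

Open edges and batteries have a capacity equal to the total supply of the instance, so they never restrict a flow. All other grid edges have capacity $0$. The edges of positive capacity in $G_{\mathbf s}$ will always form an acyclic graph.

Call a set of edges a *separator* if every source–sink path of positive capacity contains exactly one of its edges.

**Observation 1 (Separator Test).** *If some flow saturates a separator, then every maximum flow does. If this separator also contains all discharging edges of an agent with a balanced strategy, then her strategy is admissible.*

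*Proof.* The value of any flow equals its total on the separator, which gives the first claim. By flow conservation, a flow that saturates all discharging edges of a balanced strategy also saturates its charging edges. ∎

In a disjoint union of instances over the same time steps, maximum flows decompose. Thus a profile is an equilibrium if and only if it is one in every part. The parts share only the prices.

### 3.1 Pools

Our basic gadget is a *pool*. It has a shared supply of $1$ in step $a$ and a shared demand of $1+c$ in step $b$, where $c\in\{0,1\}$. Each of its $n$ agents has access to both. Agent $i$ also has access to two private supplies and one private demand, in steps satisfying $\alpha_i<a<\beta_i<\gamma_i<b$.

| Step | $\alpha_i$ | $a$ | $\beta_i$ | $\gamma_i$ | $b$ |
|---|---|---|---|---|---|
| Access to | private supply | shared supply | private demand | private supply | shared demand |
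| Amount | $2$ | $1$ | $2$ | $2$ | $1+c$ |
| Her trade | buy $g$ | buy $x$ | sell $h$ | buy $k$ | sell $y$ |

We write
$$L=p_b-p_a,\qquad \ell_i=p_{\gamma_i}-p_{\alpha_i},\qquad \mu_i=p_{\gamma_i}-p_{\beta_i}.$$

**Lemma 1 (Equilibria of a Pool).** *Under ascending prices, a pool has an equilibrium if and only if there are $x_i,e_i\ge0$ with $\sum_i x_i=1$, $\sum_i e_i=c$ and*
$$x_iL+e_i\mu_i\ \ge\ L-\ell_i\qquad\text{for all }i. \tag{1}$$

*Proof.* A *plan* is a vector $(g,x,h,k,y)\ge0$ with $g,h,k\le2$, $h\le g+x$ and $g+x+k=h+y$. The flow through any agent is a plan, and hence so is every admissible strategy. Conversely, if all agents play plans with $\sum_i x_i\le1$ and $\sum_i y_i\le1+c$, then all strategies are admissible, because the discharging edges form a separator.

After eliminating $h$, the payoff of a plan for agent $i$ is
$$g(p_{\beta_i}-p_{\alpha_i})+x(p_{\beta_i}-p_a)-k\mu_i+y(p_b-p_{\beta_i}). \tag{2}$$
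Two families of plans matter. With $U_i(e)=2(p_{\beta_i}-p_{\alpha_i})+e(p_b-p_{\gamma_i})$, they are
$$\begin{aligned}
\mathrm{Hold}(x,e)&=(2,\,x,\,2-e,\,0,\,x+e), &&\text{with payoff } U_i(e)+xL+e\mu_i,\\
\mathrm{Raid}(z,e)&=(2-z,\,z,\,2,\,z+e,\,z+e), &&\text{with payoff } U_i(e)+z(L-\ell_i).
\end{aligned}$$

*Necessity.* Consider an equilibrium. If $x_i>y_i$, then $g_i<2$, and agent $i$ gains by moving a little of her purchase from step $a$ to step $\alpha_i$. So $e_i:=y_i-x_i\ge0$.

By (2), for $0\le x\le y\le2$, the unique best plan with these values of $x$ and $y$ is $\mathrm{Hold}(x,y-x)$. Its payoff is strictly increasing in both $x$ and $y$. Hence agent $i$ plays $\mathrm{Hold}(x_i,e_i)$. We have $\sum_i y_i=1+c$, since otherwise any agent could raise $y_i$. We also have $\sum_i x_i=1$, since otherwise some agent has $x_i<y_i$ and could raise $x_i$. Thus $\sum_i e_i=c$.

Now let agent $i$ deviate to $\mathrm{Raid}(1,e_i)$. Consider the flow that follows this plan for $i$ and follows $\mathrm{Hold}(0,e_j)$ for every $j\ne i$. It saturates two separators:

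- the source edge of the shared supply together with all charging edges at private supplies;
- the sink edge of the shared demand together with all discharging edges at private demands.

So in every maximum flow, agent $i$ has $g=1$, $h=2$ and $k=1+e_i$. This forces $x=1$ and then $y=1+e_i$. The deviation is therefore admissible. It is not profitable, which gives (1).

*Sufficiency.* Let every agent $j$ play $\mathrm{Hold}(x_j,e_j)$, and let agent $i$ deviate to an admissible plan $P=(g,x,h,k,y)$. Then $x\le1$ and $y\le1+c$. For a plan $P'=(g',x',h',k',y')\le P$, let $\Phi(P')$ be the largest value of a flow in the new network that follows $P'$ for agent $i$. We claim that
$$\Phi(P')=g'+x'+k'+2(n-1)+\rho,\qquad\text{where }\rho=1-\max\{x',\,y'-e_i,\,x_i\}. \tag{3}$$
The other agents can charge at most $2(n-1)+\min\{1-x',1-x_i\}$ in total. They can discharge at most
$$\sum_{j\ne i}(2-e_j)+1+c-y'=2(n-1)+1+e_i-y'.$$
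This proves the upper bound in (3).

If $\rho\ge0$, the bound is attained by plans $\mathrm{Hold}(x_j',e_j)$ with $0\le x'_j\le x_j$ and $\sum_{j\ne i}x'_j=\rho$. If $\rho<0$, then $-\rho=y'-e_i-1\le c-e_i$. In this case it is attained by plans $(2-\eta_j,0,2-e_j,0,e_j-\eta_j)$ with $0\le\eta_j\le e_j$ and $\sum_{j\ne i}\eta_j=-\rho$. This proves (3).

Since $P$ is admissible, we have $\Phi(P')<\Phi(P)$ for every plan $P'\le P$ other than $P$. Let $z=\max\{x,y-e_i,x_i\}$. If $z=x_i$, then $x\le x_i$ and $y\le x_i+e_i$, so the deviation is not profitable by (2).

Suppose that $z>x_i$. In each of the following cases, a sufficiently small reduction of $P$ leaves (3) unchanged, which is impossible.

- If $x>y-e_i$, remove flow along a path that enters her battery in step $a$.
- If $x<y-e_i$, remove flow along a path that leaves her battery in step $b$.
- If $x=y-e_i$ and $h<g+x$, lower $x$ and $y$ by the same amount.

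Hence $x=z$, $y=z+e_i$ and $h=g+x$. It follows that $k=y$ and $g\le2-z$. By (2), the plan $P$ earns at most as much as $\mathrm{Raid}(z,e_i)$. Since $0\le z\le1$, condition (1) gives
$$z(L-\ell_i)\le\max\{0,L-\ell_i\}\le x_iL+e_i\mu_i.$$
So the deviation is not profitable. ∎

Pools can also be *mirrored*: reverse time and all edges, and exchange supplies with demands. The maps $s'_{i,t}=-s_{i,T+1-t}$ and $p'_t=-p_{T+1-t}$ preserve balanced strategies, admissibility, utilities and ascending prices. So Lemma 1 carries over to mirrored pools, which we also call pools.

For a time interval $I=[t,t']$, write $|I|=p_{t'}-p_t$. We say that $I=[\alpha,\gamma]$ *crosses* $J=[a,b]$ *from the left* if $\alpha<a<\gamma<b$ and some step lies strictly between $a$ and $\gamma$. Crossing from the right is defined symmetrically.

**Corollary 1 (Interval Inequalities).** *For each of the following conditions, there is a pool that has an equilibrium under ascending prices if and only if the condition holds:*

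1. *$|J|\le|I_1|+|I_2|$, where $I_1$ and $I_2$ cross $J$ from the same side;*
2. *$3|J|\le4|I|$, where $I$ crosses $J$.*

*Proof.* Take $c=0$, so that (1) reads $(1-x_i)L\le\ell_i$. With two agents, this system is solvable if and only if $L\le\ell_1+\ell_2$. With four identical agents, it is solvable if and only if $3L\le4\ell_1$. ∎

### 3.2 Relays

Pools turn conditions on prices into the existence of equilibria. The next lemma turns existence into welfare.

**Lemma 2 (From Existence to Welfare).** *Let $G$ be a disjoint union of pools whose supplies are partitioned into $q\ge1$ groups, and let $R\ge2$ be an integer. There is an instance $G^*$ with integer data, obtained by adding agents and $q+2$ initial steps, with the following properties.*

1. *Every ascending price profile admits an equilibrium in $G^*$.*
2. *If $\mathbf p$ is ascending and its restriction admits an equilibrium in $G$, then $\mathbf p$ admits an equilibrium in $G^*$ with welfare at least $\mathrm{OPT}/(1+1/R)$.*
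3. *If $\mathbf p$ is tie-free and admits an equilibrium in $G^*$ with welfare at least $\mathrm{OPT}/R$, then $\mathbf p$ is ascending and its restriction admits an equilibrium in $G$.*

*Proof.* Number the steps of $G$ as $q+3,\dots,T$. Every pool ends with a demand, so there is no supply in step $T$. Let $S$ be the total supply of $G$, and let $M=2RS$.

We add agents $1,\dots,T-1$, called *relays*. Relay $1$ has access to a new supply of $M+S$ in step $1$. For $2\le t<T$, an edge from relay $t-1$ to relay $t$ is open in step $t$. Relay $T-1$ has access to a new demand of $M$ in step $T$. The *main path* leads from the new supply through all relays to this demand.

The relays $2,\dots,q+1$ are called *gates*, and each is assigned one group. A gate has access to all supplies in her group. She also has access to a private demand in step $T$, whose amount is the total of her group.

For a relay $t$, let $C_t$ consist of:

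- all discharging edges of relay $t$ and of the pool agents;
- the edges by which earlier relays discharge into demands;
- the edges by which later relays charge from supplies.

A source–sink path uses either a single pool agent or a consecutive sequence of relays. So $C_t$ is a separator. By Observation 1, all strategies are admissible whenever some flow saturates all transaction edges.

*Property 1.* Let every gate buy her whole group and sell it in step $T$, and let all other agents be idle. These strategies are admissible. A gate receives nothing from her predecessor, so she cannot earn more.

Suppose another agent deviates. The new supply remains cut off, because relay $2$ does not charge in step $2$. The maximum flow value therefore remains $S$, and it is attained without the deviating agent. So her deviation is inadmissible.

*Property 2.* Let the pool agents play an equilibrium of $G$, and let relay $1$ buy $M+S$. Every relay passes on what she receives, except that each gate keeps enough to fill her private demand. These strategies are admissible.

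The gates buy nothing from their groups, so the pool agents face exactly the game $G$ and cannot improve. A relay already buys everything in the first step available to her, and she sells as much as her successor and her demands accept. So she cannot improve either.

The welfare is at least $M+S$. The relays can carry this amount whether or not $G$ has an equilibrium, and the total supply is $M+2S$. Hence
$$M+S\le\mathrm{OPT}\le M+2S, \tag{4}$$
and Property 2 follows.

*Property 3.* By (4), the given equilibrium has welfare greater than $2S$. Let $f$ be a maximum flow for it, so that $f$ saturates all transaction edges. The demands of the pools receive at most $S$, and so do those of the gates. Hence the demand $M$ receives positive flow. This flow enters relay $q+2$ in step $q+2$, before any supply of $G$ exists. Therefore $f$ is positive on the whole main path.

Let relay $t$ lower both her purchase in step $t$ and her sale in step $t+1$ by a small $\delta>0$. Subtracting $\delta$ from $f$ along the main path gives a flow that saturates $C_t$ in the new network. So this deviation is admissible. It is not profitable, which yields $p_t\le p_{t+1}$. Since $\mathbf p$ is tie-free, it is ascending.

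Next, suppose that gate $t$ buys from her group in some step $\tau$. Then $\tau>t+1$. Let her lower both this purchase and her sale in step $t+1$ by a small $\delta>0$. Modify $f$ as follows:

- subtract $\delta$ along the main path from her discharging edge onward;
- subtract $\delta$ from the flow that she draws from the source in step $\tau$;
- add $\delta$ on her battery edges between steps $t+1$ and $\tau$.

The result is a flow that saturates $C_t$ in the new network, so this deviation is admissible too. It gains $\delta(p_\tau-p_{t+1})>0$, a contradiction.

Thus no gate buys from her group. The pool agents therefore face the game $G$, and they play an equilibrium of it. ∎

## 4 Ten Time Steps

As a first application, we show that a constant number of steps suffices for an unbounded loss.

**Theorem 1 ($T\ge10$ Price of Stability, Tie-Free Prices).** *For all integers $T\ge10$ and $R\ge2$, there is an instance with $T$ steps in which every ascending price profile admits an equilibrium, but every equilibrium under every tie-free profile has welfare less than $\mathrm{OPT}/R$. Hence the price of stability is infinite both for ascending and for tie-free prices.*

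*Proof.* Let $G$ have $T-3\ge7$ steps and consist of four pools from Corollary 1, expressing
$$\begin{aligned}
3(p_7-p_2)&\le4(p_4-p_1), & 3(p_6-p_1)&\le4(p_7-p_4),\\
3(p_7-p_4)&\le4(p_6-p_2), & 3(p_4-p_1)&\le4(p_6-p_2).
\end{aligned}$$
Let $D=p_7-p_1$ and $E=p_6-p_2$. Adding the inequalities in the first row gives $E\le D/3$. Adding those in the second row gives $E\ge3D/8$. For ascending prices we have $D>0$, so $G$ has no equilibrium. Now apply Lemma 2 with $q=1$. ∎

## 5 Arbitrarily Many Time Steps

With more steps, pools can express much more than a contradiction. We first make them perform arithmetic, and then derive universality and hardness.

### 5.1 Arithmetic with Prices

In this subsection we label the steps $0,\frac12,1,\frac32,\dots,N$. The integer steps will serve as a ruler.

**Lemma 3 (Ruler).** *For $N\ge8$, there is a union of $O(N)$ two-agent pools that has an equilibrium under ascending prices if and only if $p_0,p_1,\dots,p_N$ is an arithmetic progression.*

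*Proof.* Let $D_j=p_{j+2}-p_j$ for $0\le j\le N-2$. The interval $[j,j+2]$ crosses both $[j+1,j+5]$ and $[j-3,j+1]$. So Corollary 1, with $I_1=I_2$, lets us impose
$$D_{j+1}+D_{j+3}\le2D_j\quad(j\le N-5),\qquad D_{j-3}+D_{j-1}\le2D_j\quad(j\ge3).$$
In the same way we impose
$$p_7-p_1\le2(p_3-p_0),\qquad p_8-p_2\le2(p_4-p_1). \tag{5}$$
An arithmetic progression satisfies all of these with equality.

Conversely, suppose that they hold, and let $D_j$ be minimal. Then $D_{j+1}$ and $D_{j+3}$ are minimal if $j\le N-5$, and $D_{j-1}$ and $D_{j-3}$ are minimal if $j\ge3$. From any index, moves of length one reach all of $2,\dots,N-4$. Moves of length three then reach the other four indices. So all $D_j$ are equal.

Hence the increments $p_{j+1}-p_j$ alternate between $\lambda=p_1-p_0$ and $\lambda'=p_2-p_1$. The two inequalities in (5) now say that $\lambda'\le\lambda$ and $\lambda\le\lambda'$. ∎

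For an integer $0\le j<N$, call the interval $[j,j+1]$ *cell $j$*. Under ascending prices, it has the *value*
$$z_j=\frac{p_{j+1/2}-p_j}{p_{j+1}-p_j}\in(0,1).$$

A *system* has variables ranging over $(0,1)$ and constraints of two types:

- **(L)** $u_1+u_2+u_3\le v_1+v_2+v_3$, where each term is a variable, $0$ or $1$;
- **(P)** $w\le(1-u)(1-v)$, where $u,v,w$ are variables.

**Lemma 4 (Encoding Systems).** *Given a system with $m$ variables, one can construct in polynomial time a union of pools, each with at most three agents, with the following property. The vectors $(z_0,\dots,z_{m-1})$ of the ascending price profiles that admit an equilibrium are exactly the solutions of the system.*

*Proof.* Cells $0,\dots,m-1$ hold the variables. They are followed by four unused cells, a block of $17$ cells for each constraint, and three more unused cells. We include the ruler. So we may normalize the prices to $p_j=j$ and $p_{j+1/2}=j+z_j$ for integers $j$.

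*Copying.* Let $i+4\le j\le N-3$. We apply Corollary 1 twice.

| $J$ | $I_1$ | $I_2$ | Resulting condition |
|---|---|---|---|
| $[i+\frac12,\,j+\frac12]$ | $[i,\,j-2]$ | $[i,\,i+2]$ | $z_j\le z_i$ |
| $[i+1,\,j+3]$ | $[i+\frac12,\,j+\frac12]$ | $[i,\,i+2]$ | $z_i\le z_j$ |

Thus any variable can be copied into any cell of a block. From now on, we measure steps and prices from the start of the block in question.

*Type (L).* For a cell $j$ and a term $u$, we define a step $\langle j,u\rangle$ with price $j+u$. If $u$ is the constant $0$ or $1$, this is step $j$ or $j+1$. If $u$ is a variable, we copy it into cell $j$ and take step $j+\frac12$. Let
$$J=[\langle4,v_1\rangle,\langle16,u_1\rangle],\qquad I_1=[\langle0,u_2\rangle,\langle6,v_2\rangle],\qquad I_2=[\langle2,u_3\rangle,\langle8,v_3\rangle].$$
Both $I_1$ and $I_2$ cross $J$ from the left. Corollary 1 yields
$$12+u_1-v_1\le(6+v_2-u_2)+(6+v_3-u_3),$$
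which is (L).

*Type (P).* Copy $w,v,u$ into cells $0,1,2$, respectively. Take a pool with $a=2$, $b=8$, $c=1$ and three agents, whose steps $(\alpha_i,\beta_i,\gamma_i)$ are
$$(\tfrac12,\tfrac52,3),\qquad(0,\tfrac52,3),\qquad(\tfrac32,6,7).$$
Condition (1) becomes
$$6x_1+(1-u)e_1\ge3+w,\qquad 6x_2+(1-u)e_2\ge3,\qquad 6x_3+e_3\ge v.$$
Add the first two inequalities and $1-u$ times the third. Since $\sum_i x_i=\sum_i e_i=1$, we obtain
$$6+(1-u)\ge6+w+(1-u)v,$$
which is (P). Conversely, if (P) holds, then $x=(\frac12,\frac12,0)$ and $e=(1-v,0,v)$ satisfy all three inequalities.

So every ascending profile with an equilibrium yields a solution of the system. Conversely, given a solution, we give each copy its intended value and each unused cell the value $\frac12$. The resulting prices are ascending, and every pool has an equilibrium. ∎

### 5.2 Universality

We return to steps numbered $1,\dots,T$. Given steps $t_1,\dots,t_r$, we map an ascending profile $\mathbf p$ to the point $\xi(\mathbf p)\in(0,1)^r$ with coordinates
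$$\xi_i(\mathbf p)=\frac{p_{t_i+1}-p_{t_i}}{p_{t_i+2}-p_{t_i}}.$$
An agent is *connected* in a step if her vertex then has a supply, a demand, an incident grid edge of positive capacity, or another agent.

**Theorem 2 (Universality of Good Prices).** *Let $X\subseteq(0,1)^r$ be semialgebraic over $\mathbb Q$, and let $R\ge2$ be an integer. There are an instance with integer data, in which every agent is connected in at most five steps, and steps $t_1,\dots,t_r$ with the following properties.*

1. *Every ascending price profile admits an equilibrium.*
2. *Every point of $X$ equals $\xi(\mathbf p)$ for some ascending $\mathbf p$ that admits an equilibrium with welfare at least $\mathrm{OPT}/(1+1/R)$.*
3. *If a tie-free $\mathbf p$ admits an equilibrium with welfare at least $\mathrm{OPT}/R$, then $\mathbf p$ is ascending and $\xi(\mathbf p)\in X$.*

*If $X$ is the zero set in $(0,1)^r$ of an integer polynomial $F$ of bounded degree, then the instance has size at most $\mathrm{poly}(|F|)\log_2R$ and can be constructed in time polynomial in $|F|$ and $\log R$.*

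*Proof.* We first reduce to a single polynomial. Within the open cube, $X$ is a finite union of sets defined by equations and strict inequalities with integer coefficients. For an inequality $g>0$, choose a positive integer $K$ that exceeds $g$ on the cube. The inequality holds if and only if $g=Kz$ for some $z\in(0,1)$. Sums of squares express conjunctions of equations, and products express disjunctions. So $X$ is a coordinate projection of the zero set of an integer polynomial $F$ in an open unit cube.

Write $F=F^+-F^-$, where $F^+$ and $F^-$ are nonzero and have nonnegative integer coefficients. Divide both by a power of two that exceeds both coefficient sums. We evaluate the resulting polynomials step by step: first the powers of $\frac12$, then the coefficients from their binary expansions, then the terms, and finally their sums. On the open cube, all intermediate values lie in $(0,1)$.

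Introduce a variable for each intermediate value. Then $F=0$ is expressed by equations of the forms
$$w+w=1,\qquad w=u+v,\qquad w=u,\qquad w=uv.$$
Each linear equation is a pair of constraints of type (L). For $w=uv$, we add variables $\bar u,\bar v,w'$ and require
$$u+\bar u=1,\quad v+\bar v=1,\quad w+w'=u,\quad w\le(1-\bar u)(1-\bar v),\quad w'\le(1-\bar u)(1-v).$$
The last two constraints say that $w\le uv$ and $w'\le u(1-v)$. Since $w+w'=u$, both are tight. Conversely, if $w=uv$, then the required values of the new variables lie in $(0,1)$.

We have obtained a system whose solutions project onto $X$. Apply Lemma 4, and then Lemma 2 with one group per supply. Let $t_i$ be the first step of the cell that holds the $i$-th coordinate. The three properties follow from those of Lemma 2, since ascending prices can always be extended to the new initial steps.

Pool agents are connected in five steps, gates in four, and the other relays in two. If $F$ has bounded degree, the system has polynomial size. The parameter $R$ affects only the numbers in the instance, each of which is at most $2(R+1)S$. ∎

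**Corollary 2 (Irrational and Long Prices).** *Let $R\ge2$ be an integer. Call a tie-free profile good if it admits an equilibrium with welfare at least $\mathrm{OPT}/R$. Each of the following holds for some instance with integer data in which an ascending profile admits an equilibrium with welfare at least $\mathrm{OPT}/(1+1/R)$.*

1. *For a given algebraic number $\theta\in(0,1)$, every good profile has two price differences with ratio $\theta$. In particular, for $\theta=1/\sqrt2$, no rational profile is good.*
2. *For a given $n$, the instance has size polynomial in $n$ and $\log R$, and every good profile has two price differences with ratio $2^{-2^n}$.*

*Proof.* For the first claim, take $X=\{\theta\}$. For the second, take the zero set of
$$(2z_0-1)^2+\sum_{i=0}^{n-1}(z_{i+1}-z_i^2)^2.\qquad∎$$

### 5.3 Computing the Best Price Profile

Let $|G|$ be the length of the binary encoding of an instance $G$.

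**Theorem 3 (Inapproximability of Pricing).** *Fix $0<\varepsilon<1$ and let $\Lambda=2^{|G|^{1-\varepsilon}}$. It is $\exists\mathbb R$-hard to distinguish between the following cases.*

- *Some ascending profile admits an equilibrium with welfare at least $\mathrm{OPT}/(1+1/\Lambda)$.*
- *Every equilibrium under every tie-free profile has welfare less than $\mathrm{OPT}/\Lambda$.*

*This holds even if every agent is connected in at most five steps and every ascending profile admits an equilibrium.*

*Proof.* Let $F_0$ be an integer polynomial of degree at most four in $n$ variables, and let
$$F(u,v,w)=w^4\,F_0\!\left(\frac{u_1-v_1}{w},\dots,\frac{u_n-v_n}{w}\right).$$
This is again an integer polynomial of degree at most four. Every real vector has the form $(u-v)/w$ with $u,v\in(0,1)^n$ and $w\in(0,1)$. So $F$ has a zero in the open cube if and only if $F_0$ has a real zero.

Apply Theorem 2 to the zero set of $F$. The instance satisfies $|G|\le Q\log_2R$ for an integer $Q$ that is polynomial in $|F_0|$. Choose $\log_2R=Q^{\lceil1/\varepsilon\rceil}$. Then the reduction takes polynomial time, and $|G|\le(\log_2R)^{1+\varepsilon}$, so $\Lambda\le R$. If $F_0$ has a real zero, Property 2 gives the first case. Otherwise, Property 3 gives the second. ∎

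For these instances, $\exists\mathbb R$ is also an upper bound.

**Theorem 4 (Exact Complexity of Pricing).** *Consider instances with rational data in which every agent is connected in at most five steps. Given such an instance and a rational number $\omega$, it is $\exists\mathbb R$-complete to decide whether some ascending profile admits an equilibrium with welfare at least $\omega$. The same holds for tie-free profiles.*

*Proof.* Hardness follows from the previous reduction with $\omega=M+S$, in the notation of Lemma 2.

For membership, we existentially quantify over a price profile $\mathbf p$ of the required class, a strategy profile $\mathbf s$, and a flow of value at least $\omega$ in $G_{\mathbf s}$. It remains to express that each agent $i$ plays a best response.

Let $D$ be the set of steps in which she is connected. Every admissible strategy of hers is zero outside $D$. We require this of $s_i$ and consider only such deviations.

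Delete her battery nodes from $G_{\mathbf s}$. For $A\subseteq D$, let $\kappa_A$ be the minimum capacity of a source–sink cut in the remaining network that has her vertex on the source side in the steps of $A$ and on the sink side in the steps of $D\setminus A$. (Such terminal cuts are also used in [7].) There are at most $32$ of these numbers. Each can be specified by an existential formula of polynomial size, which exhibits a flow and a cut of equal value.

Replace her battery path between any two consecutive steps of $D$ by one edge with the minimum capacity of that path. For arbitrary capacities on her transaction edges in $D$, the maximum flow value is then a minimum of at most $2^{10}$ terms. Each term is some $\kappa_A$ plus the capacities of those of her edges that cross the cut.

An edge is saturated by all maximum flows if and only if every decrease of its capacity lowers the maximum flow value. Hence the statement "$s_i$ is admissible and no admissible strategy earns more" is a first-order formula over the reals of bounded length. Its free variables are the $\kappa_A$, at most four battery capacities, and the entries of $s_i$ and $\mathbf p$ in $D$.

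Every first-order formula over the reals is equivalent to a quantifier-free one [15]. Our formula depends only on $|D|$, so its quantifier-free equivalent has bounded length. The conjunction over all agents gives an existential sentence of polynomial size. ∎

## 6 Conclusion

In battery charging games, tie-free prices give no welfare guarantee for Nash equilibria once there are ten time steps. When good tie-free prices do exist, finding them can be as hard as solving arbitrary polynomial equations over the reals. Both effects come from the penalty rule, under which an agent can make herself necessary for the maximum flow at the expense of others.

Several questions remain. We do not know the price of stability of ascending prices for $3\le T\le9$. Our bounds also leave room for tariffs that are constant over long periods, such as those with a single price change. The universality theorem relies on exact equilibria, so approximate equilibria may behave better. Finally, it would be interesting to know which of our bounds survive in undirected grids with constant capacities.
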